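\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\FBS}{FBS\texorpdfstring{\(\Delta\)}{Delta}E}

\title{Fully Coupled Nonlinear Forward-Backward Stochastic Difference Equations:
The Optimal Discount Threshold and Its Dependence on the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

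\begin{document}
\maketitle

\begin{abstract}
This paper determines the optimal discount threshold for fully coupled
forward--backward stochastic difference equations on infinite horizon with
adapted Lipschitz coefficients. The nine Lipschitz constants are arranged in a
$3\times3$ matrix, and the threshold $\lambda_*$ is twice the logarithm of its
smallest norm under a one-parameter scaling. For $\lambda>\lambda_*$, every such
equation is uniquely solvable in the discounted $L^2$ space. For
$0<\lambda\le\lambda_*$ and in every dimension, some affine equation with random
coefficients, driven by suitably biased coins, has no solution there. This
replaces the sufficient condition of Chen and Zhang by the best possible one.
Moreover, for a prescribed i.i.d.\ noise and an irreducible matrix of constants,
we show that the threshold drops by an amount comparable to an explicit defect of
the noise law. Apart from an aligned case where it vanishes, the drop is of order
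$1/d$ for $d$-dimensional Gaussian noise and state dimensions larger than $d$.
Finally, the maximum principle of Chen and Zhang is extended to all
$\lambda>\lambda_*$ and applied to their portfolio model.
\end{abstract}

\section{Introduction}

Nonlinear backward stochastic differential equations go back to Pardoux and Peng
\cite{PP}. When such an equation is coupled with a forward one, Lipschitz
continuity no longer guarantees a solution. One then assumes either weak
coupling, as in Antonelli \cite{An} and Pardoux and Tang \cite{PT}, or
monotonicity, as Peng and Shi \cite{PS} did on infinite horizon. Some smallness
conditions are known to be unavoidable; see Fromm and Imkeller \cite{FI} for the
product of the $z$-Lipschitz constant of the diffusion and the Lipschitz constant
of the terminal function.

In discrete time, backward equations were studied by Cohen and Elliott \cite{CE}
and, with discounting on infinite horizon, by Ji and Zhang \cite{JZ}. For fully
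coupled forward--backward stochastic difference equations (\FBS{}s), the
monotonicity approach was developed by Niu, Meng, Li and Tang \cite{NMLT} on
finite horizon and by Ma, Li and Meng \cite{MLM} on infinite horizon. Mean-field
versions were recently given by Zheng, Meng and Tang \cite{ZMT} and Wang
\cite{Wa}. These coupled results require a sign structure on the coefficients.

The closest work to ours is that of Chen and Zhang \cite{CZ}, who considered
\begin{equation}\label{eq:main}
\left\{
\begin{aligned}
&X_{t+1}=X_t+b(t,X_t,Y_t,Z_t)+\sigma(t,X_t,Y_t,Z_t)\Delta W_t,\\
&Y_t+Z_t\Delta W_t+\Delta N_t
=e^{-\lambda}\bigl(Y_{t+1}+f(t+1,X_{t+1},Y_{t+1},Z_{t+1})\bigr),\\
&X_0=x_0\in\R^m,
\end{aligned}
\right.
\end{equation}
with random Lipschitz coefficients and no monotonicity. Their Theorem~3.6 gives a
unique solution in discounted spaces when $e^\lambda$ exceeds the spectral radius
of a $2\times2$ matrix built from the Lipschitz constants. They point out that
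this condition need not be optimal. Their maximum principle uses a more
restrictive condition, so as to cover the adjoint equation as well.

The present paper finds the optimal condition. We show that
\begin{equation}\label{eq:threshold}
e^{\lambda_*/2}=\inf_{\tau>0}\left\|
\begin{pmatrix}
1+L_b^x&\tau L_b^y&\tau L_b^z\\
L_\sigma^x&\tau L_\sigma^y&\tau L_\sigma^z\\
\tau^{-1}L_f^x&1+L_f^y&L_f^z
\end{pmatrix}\right\|_{\rm op}
\end{equation}
is the exact threshold in the setting of \cite{CZ}, for all values of the nine
constants (Theorem~\ref{thm:optimal}). Above it, every equation is solvable, with
uniqueness in a larger class than that of \cite{CZ}. At or below it, existence
fails for some affine equation with random coefficients and some i.i.d.\ noise.
This happens in every dimension, including the scalar case. The quotient of the
bound of \cite{CZ} by $e^{\lambda_*}$ can be arbitrarily large.

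We then ask whether more can be gained when the noise is given. For i.i.d.\
increments and an irreducible matrix of constants, the best threshold $\lambda_c$
satisfies $c\delta\le\lambda_*-\lambda_c\le C\delta$
(Theorem~\ref{thm:noise}). Here $c,C>0$ depend only on the Lipschitz constants,
and $\delta$ measures how far the moduli of two affine functions of the noise are
from being equal. In particular, $\lambda_c=\lambda_*$ exactly when $\delta=0$.
Apart from an aligned case, every noise with a density has
$\lambda_c<\lambda_*$. Thus solvability depends on the law of the noise beyond
its first two moments.

Diagonal scaling and balanced singular vectors are classical in robust control.
The right side of \eqref{eq:threshold} has the form of Doyle's scaled bound for
the structured singular value \cite{Do,PD}, and our sufficiency proof above
$\lambda_*$ is a scaled small-gain argument. Necessity of scaled conditions was
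proved by Megretski and Treil \cite{MT} and Shamma \cite{Sh} for time-varying
perturbations with memory. Scaling also characterizes stability radii of forward
stochastic systems \cite{EHP}. Those results do not give necessity here, where the
coefficients are adapted and act pointwise, and where the scaled condition is in
general not necessary for a given noise. The main new steps are a resonant adjoint
solution built on a biased coin, and a three-step contraction estimate that
detects the noise law.

The paper is organized as follows. Section~\ref{sec:fixed} rewrites
\eqref{eq:main} as a fixed-point problem. Section~\ref{sec:optimal} proves that
$\lambda_*$ is optimal, and Section~\ref{sec:noise} treats a prescribed noise.
Section~\ref{sec:smp} carries the maximum principle of \cite{CZ} over to the new
range, and Section~\ref{sec:example} revisits their portfolio model.

\section{Fixed-Point Formulation of \FBS{} on Infinite Horizon}\label{sec:fixed}

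Let $(\Omega,\F,\{\F_t\}_{t\ge0},\mathbb P)$ be a filtered probability space, and
write $\E_t=\E[\,\cdot\mid\F_t]$. Let $W$ be a square-integrable $\R^d$-valued
martingale whose increments $\xi_t:=\Delta W_t=W_{t+1}-W_t$ satisfy
$\E_t[\xi_t\xi_t^\top]=I_d$. We call the noise \emph{i.i.d.} if each $\xi_t$ is
independent of $\F_t$ and all have the same law $\nu$. In that case $\xi$ denotes
a generic variable with law $\nu$. The symbol $|\cdot|$ is the Euclidean or
Frobenius norm. For a triple $\zeta=(\zeta^1,\zeta^2,\zeta^3)$ we put
$[\zeta]=(|\zeta^1|,|\zeta^2|,|\zeta^3|)^\top$. Inequalities between vectors or
matrices are entrywise.

\begin{definition}[Weighted spaces]
An adapted process $\Theta$ belongs to $L^{2,\lambda}$ if
\[
\|\Theta\|_\lambda^2:=\sum_{t\ge0}e^{-\lambda t}\E|\Theta_t|^2<\infty,
\]
and to $S^{2,\lambda}$ if $\sup_te^{-\lambda t}\E|\Theta_t|^2<\infty$. It is
\emph{tempered} if $\{\kappa^t\Theta_t\}\in L^{2,\lambda}$ for every
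$\kappa\in(0,1)$. The Hilbert spaces $\cH$ and $\cG$ consist of the
$L^{2,\lambda}$ processes with values in $\R^m\times\R^n\times\R^{n\times d}$ and
$\R^m\times\R^{m\times d}\times\R^n$, respectively.
\end{definition}

Note that $L^{2,\lambda}\subset S^{2,\lambda}$ and that all $S^{2,\lambda}$
processes are tempered. Fix nonnegative constants and set
\[
L=\begin{pmatrix}L_b^x&L_b^y&L_b^z\\L_\sigma^x&L_\sigma^y&L_\sigma^z\\
L_f^x&L_f^y&L_f^z\end{pmatrix},\qquad
K=\begin{pmatrix}1&0&0\\0&0&0\\0&1&0\end{pmatrix},\qquad M=K+L.
\]
We also write $K$ for the linear map $(x,y,z)\mapsto(x,0,y)$.

\begin{assumption}[Lipschitz and integrability conditions]\label{ass:coef}
The triple $g=(b,\sigma,f)$ is jointly measurable and adapted,
$g(\cdot,0)\in\cG$, and almost surely
\[
[g(t,\zeta)-g(t,\zeta')]\le L[\zeta-\zeta']
\qquad\text{for all }t,\zeta,\zeta'.
\]
\end{assumption}

These are Assumptions~3.1 and~3.3 of \cite{CZ}. The class of all such $g$, for
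the given $\lambda>0$, is denoted by $\cC(L)$. A \emph{solution} of
\eqref{eq:main} is an adapted triple $\Theta=(X,Y,Z)$, square-integrable at each
time, for which \eqref{eq:main} holds with a square-integrable martingale $N$
satisfying $N_0=0$ and $\E_t[\Delta N_t\xi_t^\top]=0$.

Put $F(\Theta)_t=K\Theta_t+g(t,\Theta_t)$. Then
\begin{equation}\label{eq:F}
[F(\Theta)_t-F(\Theta')_t]\le M[\Theta_t-\Theta'_t].
\end{equation}
Define $T=T_\lambda$ by $T(B,\Sigma,G)=(X,Y,Z)$, where $X_0=0$ and
\begin{equation}\label{eq:T}
X_{t+1}=B_t+\Sigma_t\xi_t,\qquad Y_t=e^{-\lambda}\E_tG_{t+1},\qquad
Z_t=e^{-\lambda}\E_t[G_{t+1}\xi_t^\top].
\end{equation}
Finally, set $\Phi(\Theta)=TF(\Theta)+(x_0\mathbf 1_{\{t=0\}},0,0)$.

\begin{lemma}[The linear part]\label{lem:T}
The operator $T:\cG\to\cH$ has norm at most $e^{-\lambda/2}$. Its adjoint is
$T^*(\alpha,\beta,\gamma)=(p,q,k)$, where $k_0=0$ and
\begin{equation}\label{eq:Tstar}
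p_t=e^{-\lambda}\E_t\alpha_{t+1},\qquad
q_t=e^{-\lambda}\E_t[\alpha_{t+1}\xi_t^\top],\qquad
k_{t+1}=\beta_t+\gamma_t\xi_t.
\end{equation}
A triple $\Theta$ solves \eqref{eq:main} if and only if $X_0=x_0$ and
\eqref{eq:T} holds with $(B,\Sigma,G)=F(\Theta)$. Hence the solutions in $\cH$ are
the fixed points of $\Phi$. For these, $\Delta N\in L^{2,\lambda}$ and
$N\in S^{2,\lambda}$.
\end{lemma}

\begin{proof}
We have $\E|X_{t+1}|^2=\E(|B_t|^2+|\Sigma_t|^2)$. Moreover, $Y_t+Z_t\xi_t$ is the
orthogonal projection of $e^{-\lambda}G_{t+1}$ onto
$\{y+z\xi_t:y,z\in L^2(\F_t)\}$. Denoting the residual by $\Delta N_t$, we get
\begin{equation}\label{eq:pyth}
\E\bigl(|Y_t|^2+|Z_t|^2+|\Delta N_t|^2\bigr)=e^{-2\lambda}\E|G_{t+1}|^2.
\end{equation}
Weighted summation gives the norm bound and $\Delta N\in L^{2,\lambda}$, and then
$e^{-\lambda t}\E|N_t|^2\le\|\Delta N\|_\lambda^2$. The characterization of
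solutions is the uniqueness of the orthogonal decomposition. Lastly,
\eqref{eq:T} and \eqref{eq:Tstar} give, by conditioning on $\F_t$,
\begin{equation}\label{eq:pair}
\begin{aligned}
e^{-\lambda}\E\ip{\alpha_{t+1}}{X_{t+1}}&=\E[\ip{p_t}{B_t}+\ip{q_t}{\Sigma_t}],\\
e^{-\lambda}\E\ip{k_{t+1}}{G_{t+1}}&=\E[\ip{\beta_t}{Y_t}+\ip{\gamma_t}{Z_t}].
\end{aligned}
\end{equation}
Summing these identities with the weights $e^{-\lambda t}$ identifies $T^*$.
\end{proof}

\begin{definition}[Well-posedness]\label{def:wp}
For a given noise and given $m,n$, the class $\cC(L)$ is \emph{well posed at
$\lambda$} if \eqref{eq:main} has exactly one solution $\Theta\in\cH$ for every
$g\in\cC(L)$ and every $x_0$. It is \emph{strongly well posed} if, in addition,
$\Theta$ is the only tempered solution and
\begin{equation}\label{eq:residual}
\|\Theta'-\Theta\|_\lambda\le C\|\Theta'-\Phi(\Theta')\|_\lambda
\qquad\text{for all }\Theta'\in\cH,
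\end{equation}
with $C$ independent of $g$ and $x_0$.
\end{definition}

The conclusion of \cite[Theorem~3.6]{CZ} follows from strong well-posedness and
implies well-posedness. Taking $\Theta'=0$ in \eqref{eq:residual} bounds the
solution by the data. Taking for $\Theta'$ the solution of a perturbed equation
gives a stability estimate.

\begin{lemma}[Contraction of an iterate]\label{lem:iterate}
Suppose there are $j\ge1$ and $\varkappa<1$ such that $\Phi^j$ is
$\varkappa$-Lipschitz on $\cH$ for all $g\in\cC(L)$ and all $x_0$. Then $\cC(L)$
is strongly well posed at $\lambda$.
\end{lemma}

\begin{proof}
By Banach's theorem, $\Phi$ has a unique fixed point $\Theta$. By \eqref{eq:F},
$\Phi$ is Lipschitz with constant $\ell=e^{-\lambda/2}\|M\|_{\rm op}$. Hence
\[
(1-\varkappa)\|\Theta'-\Theta\|_\lambda\le\|\Theta'-\Phi^j(\Theta')\|_\lambda
\le\sum_{i<j}\ell^i\,\|\Theta'-\Phi(\Theta')\|_\lambda,
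\]
which is \eqref{eq:residual}.

For uniqueness we use a standard change of weight. Let $\Theta'$ be a tempered
solution and $0<\kappa<1$. Put $D_t=\kappa^t(\Theta'_t-\Theta_t)$, so that
$D\in\cH$, and
\[
g^\kappa(t,\zeta)=\kappa^t\bigl(g(t,\Theta_t+\kappa^{-t}\zeta)-g(t,\Theta_t)\bigr).
\]
Then $g^\kappa\in\cC(L)$. The corresponding map $\Phi_\kappa$ with $x_0=0$ fixes
$0$, and \eqref{eq:T} gives
$\Phi_\kappa(D)=(\kappa^{-1}D^1,\kappa D^2,\kappa D^3)$. By \eqref{eq:residual},
$\|D\|_\lambda\le C(\kappa^{-1}-1)\|D\|_\lambda$. For $\kappa$ close to $1$ this
forces $D=0$.
\end{proof}

We shall use two symmetries. First, let $M_\tau$ be the matrix in
\eqref{eq:threshold}, that is,
\[
M_\tau=\operatorname{diag}(\tau,\tau,1)\,M\operatorname{diag}(\tau^{-1},1,1).
\]
The substitution $X\mapsto\tau X$ maps $\cC(L)$ bijectively onto $\cC(M_\tau-K)$
and preserves both notions in Definition~\ref{def:wp}. We call this
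\emph{rescaling}. Second, define $\widehat L$ by
\[
\widehat M=K+\widehat L=\begin{pmatrix}
1+L_f^y&L_b^y&L_\sigma^y\\L_f^z&L_b^z&L_\sigma^z\\L_f^x&1+L_b^x&L_\sigma^x
\end{pmatrix}.
\]
For every $\tau$, the matrix $\widehat M_\tau$ is $M_\tau^\top$ with rows taken in
the order $2,3,1$ and columns in the order $3,1,2$.

\begin{lemma}[Transposition]\label{lem:transpose}
Suppose that $\cC(L)$ is well posed at $\lambda$ in dimensions $(m,n)$.
\begin{enumerate}
\item[(i)] If $A=\{A_t\}$ is linear and $A-K\in\cC(L)$, then $I-T^*A^*$ is
invertible on $\cG$.
\item[(ii)] Every equation with affine coefficients in $\cC(\widehat L)$, in
dimensions $(n,m)$, has a solution in $L^{2,\lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h\in\cG$. The maps $\Theta\mapsto A\Theta+h$ and $\Xi\mapsto T\Xi$ are
mutually inverse bijections between the solutions of $\Theta=T(A\Theta+h)$ and
those of $\Xi=AT\Xi+h$. The first equation is uniquely solvable. So $I-AT$ is
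bijective, hence invertible, and so is its adjoint. This proves (i).

For (ii), order the unknowns as $(k,p,q)$ and the values of $F$ as
$(\beta,\gamma,\alpha)$. By \eqref{eq:Tstar}, the operator $T$ in dimensions
$(n,m)$ is then $T^*$. The linear part of $F$ is $A^*$ for some $A$ as in (i). The
equation therefore reads $(I-T^*A^*)(p,q,k)=h'$ with $h'\in\cG$, and (i) applies.
\end{proof}

\section{Optimal Discount Threshold for Fully Coupled \FBS}\label{sec:optimal}

As in \eqref{eq:threshold}, put
\[
r_*=r_*(L):=\inf_{\tau>0}\|M_\tau\|_{\rm op}\ge1,\qquad \lambda_*:=2\log r_*.
\]
We call $L$ \emph{irreducible} if $L_f^x>0$,
$L_b^y+L_b^z+L_\sigma^y+L_\sigma^z>0$, and both $M^\top M$ and $MM^\top$ are
irreducible matrices. This holds whenever all nine constants are positive.
Irreducibility and $r_*$ are unchanged when $L$ is replaced by $\widehat L$.

\begin{lemma}[Balanced vectors]\label{lem:balance}
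\emph{(i)} If $L$ is irreducible, then the infimum defining $r_*$ is attained at a
unique $\tau_*$. The singular value $r_*$ of $M_{\tau_*}$ is simple. It has
strictly positive unit singular vectors, $M_{\tau_*}v=r_*w$ and
$M_{\tau_*}^\top w=r_*v$, and they satisfy
\begin{equation}\label{eq:balance}
(w_1,w_2)=v_1(\cos\phi,\sin\phi),\qquad (v_2,v_3)=w_3(\cos\psi,\sin\psi)
\end{equation}
for some $\phi,\psi\in(0,\pi/2)$.

\emph{(ii)} For every $L\ge0$ there are unit vectors $v,w\in\R^3_+$ with
$M^\top w=r_*v$ that satisfy \eqref{eq:balance} for some $\phi,\psi\in[0,\pi/2]$.

\emph{(iii)} The map $\kappa\mapsto r_*(\kappa L)$ is continuous on $[0,1]$, and
$r_*(0)=1$.
\end{lemma}

\begin{proof}
(i) By the Perron--Frobenius theorem, the largest singular value of each $M_\tau$
is simple and has positive singular vectors. Thus $\|M_\tau\|_{\rm op}$ is the
attained maximum, over positive unit vectors $v,w$, of
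$w^\top M_\tau v=c_0+c_1\tau+c_2\tau^{-1}$, where $c_1,c_2>0$. So it is strictly
convex in $\log\tau$. It tends to infinity at both ends, and hence has a unique
minimizer. At $\tau_*$ the function $\tau\mapsto w^\top M_\tau v$ touches it from
below. As a simple singular value is differentiable, we obtain
\[
0=\tau\,w^\top(\partial_\tau M_\tau)v\big|_{\tau=\tau_*}=r_*(w_1^2+w_2^2-v_1^2).
\]
Since $|v|=|w|=1$, also $w_3^2=v_2^2+v_3^2$. This is \eqref{eq:balance}.

(ii) For irreducible $L$, replace the vectors of (i) by
$(\tau_*v_1,v_2,v_3)$ and $(\tau_*w_1,\tau_*w_2,w_3)$. These have equal length,
and we normalize them. For general $L$, add $\varepsilon>0$ to each entry. The
norm is monotone on nonnegative matrices, so interchanging two infima shows that
the perturbed $r_*$ decreases to $r_*(L)$ as $\varepsilon\downarrow0$. Now pass to
a convergent subsequence of the vectors and angles.

(iii) For $0<\kappa<\kappa'$, monotonicity gives
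$r_*(\kappa L)\le r_*(\kappa'L)\le(\kappa'/\kappa)r_*(\kappa L)$. Also
$1\le r_*(\kappa L)\le1+\kappa\|L\|_{\rm op}$.
\end{proof}

The next lemma supplies all our counterexamples. It builds a solution of a
homogeneous adjoint system with exactly critical growth, and then forces the
original system in resonance with it.

\begin{lemma}[Resonance]\label{lem:resonance}
Let the noise be i.i.d.\ and let $r=e^{\lambda/2}>1$. Suppose that
$v,w\in\R^3_+$, $w\ne0$ and $M^\top w=rv$. Suppose also that there are a Borel map
$P:\R^d\to\R^m$ and an affine map $Q(\xi)=y+z\xi\in\R^n$, with $|y|^2+|z|^2=1$,
such that $|P(\xi)|=|Q(\xi)|$ a.s.\ and
\begin{equation}\label{eq:PQ}
(w_1,w_2)=v_1\bigl(|\E P(\xi)|,\,|\E[P(\xi)\xi^\top]|\bigr),\qquad
(v_2,v_3)=w_3(|y|,|z|).
\end{equation}
Then there is an affine $g\in\cC(L)$ for which \eqref{eq:main} has no solution
$\Theta\in S^{2,\lambda}$, whatever $x_0$ is.
\end{lemma}

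\begin{proof}
\emph{Step 1: A critical adjoint solution.}
Let $\hat p,\hat q,\hat y,\hat z$ be the unit directions of $\E P(\xi)$,
$\E[P(\xi)\xi^\top]$, $y$, $z$. The direction of $0$ is any fixed unit element.
Using the identity or a reflection, choose orthogonal matrices $O(\xi)$ and
$\widetilde O(\xi)$, Borel in $\xi$, such that
\[
P(\xi)=|P(\xi)|\,O(\xi)\hat p,\qquad Q(\xi)=|Q(\xi)|\,\widetilde O(\xi)\hat y.
\]
Starting from $\rho_0=1$, $O_0=I_m$ and $\widetilde O_0=I_n$, define
\[
\rho_{t+1}=r\rho_t|Q(\xi_t)|,\qquad O_{t+1}=O_tO(\xi_t),\qquad
\widetilde O_{t+1}=\widetilde O_t\widetilde O(\xi_t).
\]
Then $\E\rho_t^2=e^{\lambda t}$. Introduce the adapted unit elements
\[
e^1_t=d^1_t=O_t\hat p,\qquad e^2_t=O_t\hat q,\qquad
e^3_t=d^2_t=\widetilde O_t\hat y,\qquad d^3_t=\widetilde O_t\hat z,
\]
and the processes
\[
(p_t,q_t,k_t)=\rho_t(w_1e^1_t,w_2e^2_t,w_3e^3_t),\qquad
(\alpha_t,\beta_t,\gamma_t)=r\rho_t(v_1d^1_t,v_2d^2_t,v_3d^3_t).
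\]
Since $|P(\xi_t)|=|Q(\xi_t)|$, we have
\[
\alpha_{t+1}=e^\lambda v_1\rho_tO_tP(\xi_t),\qquad
k_{t+1}=rw_3\rho_t\widetilde O_tQ(\xi_t).
\]
Therefore \eqref{eq:PQ} implies the three relations \eqref{eq:Tstar}.

\emph{Step 2: The coefficients.}
Define the adapted linear maps $A_t$ by
\[
(A_t\zeta)^i=(K\zeta)^i+\sum_{j=1}^3L_{ij}\ip{d^j_t}{\zeta^j}e^i_t,
\qquad i=1,2,3.
\]
We have $K^*(p,q,k)=(p,k,0)$, $e^1_t=d^1_t$ and $e^3_t=d^2_t$. So the $j$th
component of $A_t^*(p_t,q_t,k_t)$ is $\rho_t(M^\top w)_jd^j_t$, that is,
\begin{equation}\label{eq:mode}
A_t^*(p_t,q_t,k_t)=(\alpha_t,\beta_t,\gamma_t).
\end{equation}
Set
\[
g(t,\zeta)=(A_t-K)\zeta+\frac{(p_t,q_t,k_t)}{t+1}.
\]
Then $\|g(\cdot,0)\|_\lambda^2=|w|^2\sum_t(t+1)^{-2}<\infty$, and $g\in\cC(L)$.

\emph{Step 3: Nonexistence.}
Suppose that $\Theta\in S^{2,\lambda}$ is a solution, and put
$(B,\Sigma,G)=F(\Theta)\in S^{2,\lambda}$. By \eqref{eq:mode},
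\[
\E\ip{(p_t,q_t,k_t)}{(B_t,\Sigma_t,G_t)}
=\E\ip{(\alpha_t,\beta_t,\gamma_t)}{\Theta_t}+\frac{e^{\lambda t}|w|^2}{t+1}.
\]
Let $I_t=e^{-\lambda t}\E[\ip{\alpha_t}{X_t}-\ip{k_t}{G_t}]$. Inserting
\eqref{eq:pair} into the last identity gives
\[
I_{t+1}-I_t=\frac{|w|^2}{t+1},
\]
so $I_t\to\infty$. But $I_t$ is bounded by the Cauchy--Schwarz inequality, since
$\alpha,k,X,G\in S^{2,\lambda}$. This is a contradiction.
\end{proof}

\begin{theorem}[Optimal discount threshold]\label{thm:optimal}
Let $L\ge0$ and $m,n,d\ge1$ be arbitrary.
\begin{enumerate}
\item[(i)] If $\lambda>\lambda_*$, then $\cC(L)$ is strongly well posed at
$\lambda$, for every filtered space and every noise $W$ as in
Section~\ref{sec:fixed}.
\item[(ii)] If $0<\lambda\le\lambda_*$, then there are an i.i.d.\ noise with
independent two-valued coordinates and an affine $g\in\cC(L)$ such that
\eqref{eq:main} has no solution in $S^{2,\lambda}$, whatever $x_0$ is.
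\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $\tau$ with $\|M_\tau\|_{\rm op}<e^{\lambda/2}$. After rescaling we may
take $\tau=1$. By \eqref{eq:F} and Lemma~\ref{lem:T}, $\Phi$ is a contraction with
constant $e^{-\lambda/2}\|M\|_{\rm op}$. Apply Lemma~\ref{lem:iterate}.

(ii) By Lemma~\ref{lem:balance}(iii), $r_*(\kappa L)=e^{\lambda/2}$ for some
$\kappa\in(0,1]$. As $\cC(\kappa L)\subset\cC(L)$, we may assume
$\lambda=\lambda_*$. Take $v,w,\phi,\psi$ from Lemma~\ref{lem:balance}(ii). We
claim that some two-valued $\xi^1$, with mean $0$ and variance $1$, satisfies
\begin{equation}\label{eq:coin}
|\cos\phi+\xi^1\sin\phi|=|\cos\psi+\xi^1\sin\psi|.
\end{equation}
If $\phi=\psi$, a fair coin will do. Otherwise
$\vartheta=(\phi+\psi)/2\in(0,\pi/2)$, and we set
\[
\mathbb P(\xi^1=\tan\vartheta)=\cos^2\vartheta,\qquad
\mathbb P(\xi^1=-\cot\vartheta)=\sin^2\vartheta.
\]
This variable has mean $0$ and variance $1$. The two values of
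$\cos\phi+\xi^1\sin\phi$ are
\[
\frac{\cos(\vartheta-\phi)}{\cos\vartheta}\qquad\text{and}\qquad
\frac{\sin(\vartheta-\phi)}{\sin\vartheta}.
\]
Since $\vartheta-\psi=-(\vartheta-\phi)$, identity \eqref{eq:coin} follows.

Let $\xi^2,\dots,\xi^d$ be independent fair coins with values $\pm1$, independent
of $\xi^1$. Let $P$ and $Q$ be fixed unit vectors of $\R^m$ and $\R^n$ multiplied
by $\cos\phi+\xi^1\sin\phi$ and $\cos\psi+\xi^1\sin\psi$, respectively. Then
\eqref{eq:PQ} is \eqref{eq:balance}, and Lemma~\ref{lem:resonance} applies.
\end{proof}

\begin{remark}[Comparison with the spectral condition]\label{rem:compare}
The hypothesis of \cite[Theorem~3.6]{CZ} is $e^\lambda>\Lambda$, where $\Lambda$
is the spectral radius of the matrix
$\begin{psmallmatrix}\mathcal P&\mathcal Q\\\mathcal R&\mathcal S\end{psmallmatrix}$
of their Assumption~3.2. By Theorem~\ref{thm:optimal}(ii),
$\Lambda\ge e^{\lambda_*}$ always.

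If the only nonzero constants are $L_b^y=\varepsilon$ and $L_f^x=1/\varepsilon$,
then $e^{\lambda_*}=4$, whereas $\Lambda\ge\mathcal S=1+1/\varepsilon$.

The gap is not due to scaling alone. Let the only nonzero constants be
$L_\sigma^z=L_f^x=1$. Then $\|M_\tau\|_{\rm op}=\max\{\tau,\varsigma\}$, where
$\varsigma>1$ solves $\varsigma-1/\varsigma=1/\tau$. Hence $e^{\lambda_*}=2$. On
the other hand, after rescaling by any $\tau$, the number $x=\Lambda-1$ satisfies
$x^2=1+\tau+x/\tau\ge1+2\sqrt x$. Hence $\Lambda>2.9$.
\end{remark}

\section{Solvability under a Prescribed Noise}\label{sec:noise}

The counterexample above adapts the noise to the constants. In this section the
noise is fixed.

\begin{assumption}[Noise and irreducibility conditions]\label{ass:noise}
The noise is i.i.d.\ with law $\nu$, and $L$ is irreducible.
\end{assumption}

Let $v,w,\phi,\psi$ be as in Lemma~\ref{lem:balance}(i). They depend only on $L$.
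Note that $\lambda_*>0$, because the third row of $M_{\tau_*}$ has length greater
than $1$.

\begin{definition}[Defect and critical discount]
Let $\mathcal A_m(\phi)$ be the set of maps
$\xi\mapsto\cos\phi\,\hat p+\sin\phi\,\hat q\,\xi$, where $\hat p\in\R^m$,
$\hat q\in\R^{m\times d}$ and $|\hat p|=|\hat q|=1$. The \emph{defect} of $\nu$ is
\[
\delta=\frac12\min\E\bigl(|P(\xi)|-|Q(\xi)|\bigr)^2
=1-\max\E\bigl[|P(\xi)||Q(\xi)|\bigr]\in[0,1],
\]
where the extrema are over $P\in\mathcal A_m(\phi)$ and $Q\in\mathcal A_n(\psi)$.
The \emph{critical discount} $\lambda_c$ is the supremum of all $\lambda>0$ at
which $\cC(L)$ is not well posed for the given noise and dimensions, with
$\sup\emptyset=0$.
\end{definition}

\begin{theorem}[Threshold for a prescribed noise]\label{thm:noise}
Under Assumption~\ref{ass:noise}, there are $c,C>0$, depending only on $L$, such
that $\cC(L)$ is strongly well posed at every $\lambda>\lambda_*-c\delta$, and
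\[
c\,\delta\le\lambda_*-\lambda_c\le C\,\delta.
\]
In particular, $\lambda_c=\lambda_*$ if and only if $\delta=0$.
\end{theorem}

\begin{proof}
After rescaling we may assume $\tau_*=1$. Put $\bar M=M/r_*$, and let $s<1$ be its
second singular value. Steps 1--3 prove the solvability statement and the lower
bound. Steps 4--5 prove the upper bound.

\emph{Step 1: Near equality in the matrix estimate.}
Let $a,a^+\in\R^3_+$ with $a^+\le\bar Ma$, and let $h=\ip av$. We claim that
\begin{equation}\label{eq:near}
\max\bigl\{|a-hv|^2,\,|a^+-hw|^2\bigr\}\le\frac{|a|^2-|a^+|^2}{1-s^2}.
\end{equation}
Indeed, let $a'=a-hv$. Then $\bar Ma=hw+\bar Ma'$, where $\bar Ma'\perp w$ and
$|\bar Ma'|\le s|a'|$. Since $0\le a^+\le\bar Ma$,
\[
|a|^2-|a^+|^2\ge(1-s^2)|a'|^2+|\bar Ma-a^+|^2.
\]
This bounds $|a'|$. It also bounds $|a^+-hw|\le s|a'|+|\bar Ma-a^+|$, by the
Cauchy--Schwarz inequality.

\emph{Step 2: Three iterations.}
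Fix $\lambda>0$, $g\in\cC(L)$ and distinct $\Theta,\Theta'\in\cH$. With
$c_{i,t}=e^{-\lambda t/2}e^{i(\lambda-\lambda_*)/2}/\|\Theta-\Theta'\|_\lambda$,
set
\begin{align*}
\Theta^i_t&=(X^i_t,Y^i_t,Z^i_t)
=c_{i,t}\bigl(\Phi^i(\Theta)-\Phi^i(\Theta')\bigr)_t,\\
\Xi^i_t&=(B^i_t,\Sigma^i_t,G^i_t)
=r_*^{-1}c_{i,t}\bigl(F(\Phi^i(\Theta))-F(\Phi^i(\Theta'))\bigr)_t.
\end{align*}
Then $[\Xi^i_t]\le\bar M[\Theta^i_t]$ and $\Theta^{i+1}=T_0\Xi^i$, where $T_0$ is
given by \eqref{eq:T} with $\lambda=0$. Write $\|\cdot\|$ for the unweighted norm
$\|\cdot\|_0$. We have
\[
1=\|\Theta^0\|\ge\|\Xi^0\|\ge\|\Theta^1\|\ge\|\Xi^1\|\ge\|\Theta^2\|
\ge\|\Xi^2\|\ge\|\Theta^3\|.
\]
Put $\varepsilon=1-\|\Theta^3\|^2$ and $\eta^2=\varepsilon/(1-s^2)$. Each step in
this chain lowers the squared norm by at most $\varepsilon$. With
$h^i_t=\ip{[\Theta^i_t]}v$, inequality \eqref{eq:near} gives
\begin{equation}\label{eq:profile}
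\|[\Theta^i]-h^iv\|\le\eta,\qquad\|[\Xi^i]-h^iw\|\le\eta,\qquad i=0,1,2.
\end{equation}
Likewise, \eqref{eq:pyth} gives
\begin{equation}\label{eq:res}
\sum_{t\ge0}\E|G^1_{t+1}-Y^2_t-Z^2_t\xi_t|^2
\le\|\Xi^1\|^2-\|\Theta^2\|^2\le\eta^2.
\end{equation}

\emph{Step 3: The defect forces a loss.}
Let hats denote unit directions, and put
\[
P_t=\cos\phi\,\hat B^0_t+\sin\phi\,\hat\Sigma^0_t\xi_t,\qquad
Q_t=\cos\psi\,\hat Y^2_t+\sin\psi\,\hat Z^2_t\xi_t.
\]
In this step, norms of expressions indexed by $t$ are summed over $t\ge0$. Since
$X^1_{t+1}=B^0_t+\Sigma^0_t\xi_t$, relations \eqref{eq:balance} and
\eqref{eq:profile} yield
\[
\|X^1_{t+1}-v_1h^0_tP_t\|\le\eta,\qquad
\bigl\||X^1_{t+1}|-v_1h^1_{t+1}\bigr\|\le\eta.
\]
Similarly, using also \eqref{eq:res},
\[
\|G^1_{t+1}-w_3h^2_tQ_t\|\le2\eta,\qquad
\bigl\||G^1_{t+1}|-w_3h^1_{t+1}\bigr\|\le\eta.
\]
Thus $h^1_{t+1}$ is close to both $h^0_t|P_t|$ and $h^2_t|Q_t|$, and
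\begin{equation}\label{eq:both}
\bigl\|h^0_t|P_t|-h^2_t|Q_t|\bigr\|\le\Gamma\eta,\qquad
\Gamma:=\frac2{v_1}+\frac3{w_3}.
\end{equation}
The coefficients of $P_t,Q_t$ are $\F_t$-measurable, and $\xi_t$ is independent of
$\F_t$. Hence $\E_t|P_t|^2=\E_t|Q_t|^2=1$ and
$\pi_t:=\E_t[|P_t||Q_t|]\in[0,1-\delta]$. It follows that
\[
\E_t\bigl(h^0_t|P_t|-h^2_t|Q_t|\bigr)^2
=(h^0_t)^2-2\pi_th^0_th^2_t+(h^2_t)^2\ge(1-\pi_t^2)(h^0_t)^2\ge\delta\,(h^0_t)^2.
\]
Also $\|h^0\|^2=1-\|[\Theta^0]-h^0v\|^2\ge1-\eta^2$. With \eqref{eq:both} we get
$\delta(1-\eta^2)\le\Gamma^2\eta^2$, and therefore
\[
\varepsilon\ge c_0\delta,\qquad c_0:=\frac{1-s^2}{1+\Gamma^2}.
\]
So the squared Lipschitz constant of $\Phi^3$ is at most
$e^{3(\lambda_*-\lambda)}(1-c_0\delta)\le e^{3(\lambda_*-\lambda)-c_0\delta}$.
Lemma~\ref{lem:iterate} gives the first assertion and the lower bound, with
$c=\min\{c_0/3,\lambda_*\}$.

\emph{Step 4: A nonlinear map on $\R^3_+$.}
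Assume for now that $v_1\le w_3$. Let $P_0$ and
$Q_0=\cos\psi\,\hat y+\sin\psi\,\hat z\xi$ attain the defect, and let
$\hat P_0(\xi)$ be the unit direction of $P_0(\xi)$. For $a\in(0,\infty)^3$ put
$\varrho=(a_2^2+a_3^2)^{1/2}$ and
\[
Q_a=\frac{a_2\hat y+a_3\hat z\xi}{\varrho},\qquad P_a=|Q_a|\hat P_0,\qquad
S(a)=\bigl(a_1|\E P_a|,\ a_1|\E[P_a\xi^\top]|,\ \varrho\bigr).
\]
The map $S$ is continuous and positively homogeneous. By Bessel's inequality,
$0<|S(a)|\le|a|$. Since $P_0\in\mathcal A_m(\phi)$, relation \eqref{eq:balance}
gives
\[
\ip{S(a)}w\ge a_1v_1\E\ip{P_a}{P_0}+\varrho w_3
=a_1v_1\E[|Q_a||P_0|]+\varrho w_3.
\]
Let $|a|=1$, and write $\|\cdot\|_p$ for the $L^p(\nu)$ norm. As $v_1^2+w_3^2=1$,
the last inequality and a direct expansion give
\begin{align*}
2-2\ip{S(a)}w&\le(a_1-v_1)^2+(\varrho-w_3)^2+a_1v_1\bigl\||Q_a|-|P_0|\bigr\|_2^2,\\
|a-v|^2&=(a_1-v_1)^2+(\varrho-w_3)^2+\varrho w_3\|Q_a-Q_0\|_2^2.
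\end{align*}
Moreover, $\||Q_a|-|P_0|\|_2\le\|Q_a-Q_0\|_2+\sqrt{2\delta}$.

Fix $s'\in(s,1)$ and $\ell>1$ with $\ell s'<1$. Because $v_1\le w_3$, we have
$a_1v_1\le\ell^2\varrho w_3$ for $a$ in a neighborhood of $v$ that depends only on
$L$. For unit $a$ in this neighborhood, Minkowski's inequality yields
\begin{equation}\label{eq:S}
\bigl(2-2\ip{S(a)}w\bigr)^{1/2}\le\ell|a-v|+\sqrt{2\delta}.
\end{equation}

\emph{Step 5: An eigenvector near $w$.}
For unit $w'$ near $w$, put $a(w')=M^\top w'/|M^\top w'|$. Then $a(w)=v$. The
differential of this map at $w$ is the restriction of $\bar M^\top$ to $w^\perp$,
which has norm $s$. So there is $\varepsilon_0\in(0,1]$, depending only on $L$,
with the following property. If $|w'-w|\le\varepsilon_0$, then $w'$ is strictly
positive, $|a(w')-v|\le s'|w'-w|$, and \eqref{eq:S} holds at $a(w')$.

Put $\varepsilon_1=\sqrt{2\delta}/(1-\ell s')$. If $\varepsilon_1>\varepsilon_0$,
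then $\lambda_*-\lambda_c\le\lambda_*\le\lambda_*\varepsilon_1^2/\varepsilon_0^2$,
which is the desired bound. Otherwise, consider the spherical cap
$\{|w'|=1,\ |w'-w|\le\varepsilon_1\}$. On this cap, \eqref{eq:S} gives
\[
1\ge|S(a(w'))|\ge\ip{S(a(w'))}w\ge1-\varepsilon_1^2/2.
\]
Hence $w'\mapsto S(a(w'))/|S(a(w'))|$ maps the cap into itself. By Brouwer's
theorem it has a fixed point $w'$. This means that $S(M^\top w')=rw'$, where
\[
r=|M^\top w'|\,|S(a(w'))|\ge r_*(1-\varepsilon_1^2/2)^2.
\]
Here we used $|M^\top w'|\ge\ip{M^\top w'}v=r_*\ip{w'}w$.

Set $v'=M^\top w'/r$. The identity $S(v')=w'$ says that $v',w',P_{v'},Q_{v'}$
satisfy \eqref{eq:PQ}. If $r>1$, Lemma~\ref{lem:resonance} gives an affine
equation with no solution at $\lambda=2\log r$, so $\lambda_c\ge2\log r$. If
$r\le1$, this inequality is trivial. Therefore
\[
\lambda_*-\lambda_c\le-4\log(1-\varepsilon_1^2/2)\le4\varepsilon_1^2
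=\frac{8\delta}{(1-\ell s')^2}.
\]

It remains to treat $v_1>w_3$. The singular vectors of $\widehat M$ are
$\widehat v=(w_3,w_1,w_2)$ and $\widehat w=(v_2,v_3,v_1)$. So
$\widehat v_1<\widehat w_3$, and the angles $\phi,\psi$ are interchanged. In
dimensions $(n,m)$, the matrix $\widehat L$ thus has the same $\lambda_*$ and the
same defect as $L$. Apply Steps 4--5 to $\widehat L$. Whenever they produce an
affine equation without a solution, Lemma~\ref{lem:transpose}(ii) shows that
$\cC(L)$ is not well posed at the same $\lambda$. The upper bound follows.
\end{proof}

\begin{corollary}[Which noises attain the threshold]\label{cor:noise}
Let Assumption~\ref{ass:noise} hold. If $\phi=\psi$ (the aligned case), then
$\lambda_c=\lambda_*$ for every $\nu$ and all $m,n,d$. If $\phi\ne\psi$, then the
following hold.
\begin{enumerate}
\item[(i)] If $\nu$ has a density, then $\lambda_c<\lambda_*$.
\item[(ii)] If $d=1$ and $m,n\ge2$, then $\lambda_c=\lambda_*$ if and only if
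$\xi$ takes two values and $|\E\xi^3|\le2\cot|\phi-\psi|$.
\item[(iii)] If $\nu$ is standard Gaussian and $m,n>d$, then
$c'/d\le\lambda_*-\lambda_c\le C'/d$, where $c',C'>0$ depend only on $L$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\phi=\psi$, take for $P$ and $Q$ unit vectors multiplied by
$\cos\phi+\xi^1\sin\phi$. Then $\delta=0$.

Let $\phi\neq\psi$. For $P\in\mathcal A_m(\phi)$ and $Q\in\mathcal A_n(\psi)$, the
function $R=|P|^2-|Q|^2$ is a polynomial of degree two. Its quadratic part is
$\xi^\top D\xi$, with $D$ symmetric and
$\operatorname{tr}D=\sin^2\phi-\sin^2\psi\ne0$. We have $\delta=0$ exactly when
some such $R$ vanishes $\nu$-a.s. This proves (i). It also shows that, for $d=1$,
the defect can vanish only if $\xi$ takes two values.

For a two-valued $\xi$ we have $\xi^2=1+\mu\xi$, with $\mu=\E\xi^3$. Hence
\[
|P|^2=1+\bigl(\ip{\hat p}{\hat q}\sin2\phi+\mu\sin^2\phi\bigr)\xi,
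\]
and similarly for $Q$. When $m,n\ge2$, the inner products range over $[-1,1]$. So
$\delta=0$ if and only if
$|\mu|\,|\sin^2\phi-\sin^2\psi|\le\sin2\phi+\sin2\psi$. Dividing by
$\sin(\phi+\psi)\,|\sin(\phi-\psi)|$ gives (ii).

For (iii), first take $P=(\cos\phi,\,d^{-1/2}\xi\sin\phi,\,0,\dots,0)$, and $Q$ of
the same form with $\psi$. Then $R=(\cos^2\psi-\cos^2\phi)(|\xi|^2/d-1)$ and
$|P|+|Q|\ge\cos\phi+\cos\psi$. Thus $2\delta\le\E(|\xi|^2/d-1)^2=2/d$.

Conversely, let $P,Q$ attain the defect. Then $\|R\|_1\le2\sqrt{2\delta}$ and
$\|R\|_2^2\ge2|D|^2\ge2(\operatorname{tr}D)^2/d$. Gaussian hypercontractivity
\cite[Chapter~5]{Ja} gives $\|R\|_4\le3\|R\|_2$ for polynomials of degree at most
two. Together with $\|R\|_2\le\|R\|_1^{1/3}\|R\|_4^{2/3}$, this yields
$\|R\|_2\le9\|R\|_1$. Hence $\delta\ge(\operatorname{tr}D)^2/(324d)$, and
Theorem~\ref{thm:noise} completes the proof.
\end{proof}

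\begin{remark}[Scope]
Every pair $(\phi,\psi)\in(0,\pi/2)^2$ occurs: take positive unit vectors
satisfying \eqref{eq:balance} and $M=rwv^\top$ with $r$ large. By
Corollary~\ref{cor:noise}, for irreducible $L$ the value $\lambda_*$ is the best
dimension-free threshold even for Gaussian noise. When $\delta>0$, we determine
$\lambda_*-\lambda_c$ only up to constants. All optimality statements concern the
whole class $\cC(L)$, which allows random coefficients; an individual equation may
be solvable for smaller $\lambda$.
\end{remark}

\section{Stochastic Maximum Principle on Infinite Horizon}\label{sec:smp}

We now show that the control results of \cite[Theorems~4.16 and~4.17]{CZ} need no
separate discount condition for the adjoint equation. The formulation and the
convex-variation method are theirs; only the range of $\lambda$ is new.

Let $U$ be a nonempty convex subset of a Euclidean space, and let $\mathcal U$ be
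the set of $U$-valued processes in $L^{2,\lambda}$. For $u\in\mathcal U$, let
$\Theta^u$ solve \eqref{eq:main} with coefficients $g(t,\zeta,u_t)$. The cost to
be minimized is
\[
J(u)=\sum_{t\ge0}e^{-\lambda t}\,\E\,l(t,\Theta^u_t,u_t).
\]

\begin{assumption}[Control conditions]\label{ass:control}
The maps $g$ and $l$ are jointly measurable, adapted and continuously
differentiable in $(\zeta,u)$. The map $g$ satisfies the Lipschitz bound of
Assumption~\ref{ass:coef} for each $u$ and is uniformly Lipschitz in $u$. Also
$g(\cdot,0,u^0)\in\cG$ for some $u^0\in U$. For some $\varrho\in L^{2,\lambda}$
and $C\ge0$,
\[
|l|\le\varrho_t+C(1+|\zeta|^2+|u|^2),\qquad
|l_\zeta|+|l_u|\le\varrho_t+C(1+|\zeta|+|u|).
\]
\end{assumption}

Put $H=l-\ip bp-\ip\sigma q+\ip fk$. Given $\bar u\in\mathcal U$, the adjoint
equation is
\begin{equation}\label{eq:adjoint}
\left\{
\begin{aligned}
&k_{t+1}=k_t+H_y(t)+H_z(t)\xi_t,\qquad k_0=0,\\
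&p_t+q_t\xi_t+\Delta R_t=e^{-\lambda}\bigl(p_{t+1}-H_x(t+1)\bigr).
\end{aligned}
\right.
\end{equation}
Here the derivatives are taken at $(\Theta^{\bar u}_t,\bar u_t,p_t,q_t,k_t)$, and
$R$ is a martingale of the same kind as $N$.

\begin{theorem}[Maximum principle and verification]\label{thm:smp}
Let Assumption~\ref{ass:control} hold. Suppose that $\lambda>\lambda_*$, or that
Assumption~\ref{ass:noise} holds and $\lambda>\lambda_*-c\delta$. Then
\eqref{eq:adjoint} has a unique solution $(k,p,q)\in L^{2,\lambda}$ for each
$\bar u\in\mathcal U$. If $\bar u$ is optimal, then
\begin{equation}\label{eq:smp}
\ip{H_u(t)}{a-\bar u_t}\ge0\qquad\text{for all }a\in U\text{ and }t\ge0,
\text{ a.s.}
\end{equation}
Conversely, if \eqref{eq:smp} holds and $H(t,\cdot,\cdot,p_t,q_t,k_t)$ is a.s.\
convex in $(\zeta,u)$ for every $t$, then $\bar u$ is optimal.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:optimal} or~\ref{thm:noise}, $\cC(L)$ is strongly well posed,
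so $\Theta^u\in\cH$ and $J(u)$ are well defined. Write
$\bar\Theta=\Theta^{\bar u}$ and $F(\Theta,u)=K\Theta+g(\cdot,\Theta,u)$, and put
$A=K+g_\zeta(\cdot,\bar\Theta,\bar u)$. Then $A-K\in\cC(L)$. With
$\Xi=(-p,-q,k)$, formula \eqref{eq:Tstar} turns \eqref{eq:adjoint} into
\begin{equation}\label{eq:adjop}
\Xi=T^*(K^*\Xi+H_\zeta)=T^*(A^*\Xi+l_\zeta).
\end{equation}
Since $l_\zeta\in\cH$, this equation is uniquely solvable by
Lemma~\ref{lem:transpose}(i).

\emph{Step 1: Necessity.}
Let $u\in\mathcal U$, $u'=u-\bar u$ and $u^\varepsilon=\bar u+\varepsilon u'$. Let
$\eta\in\cH$ solve $\eta=T(A\eta+g_uu')$. Applying \eqref{eq:residual} with
$\Theta'=\bar\Theta+\varepsilon\eta$, we get
\[
\|\Theta^{u^\varepsilon}-\bar\Theta-\varepsilon\eta\|_\lambda
\le C\bigl\|F(\bar\Theta+\varepsilon\eta,u^\varepsilon)-F(\bar\Theta,\bar u)
-\varepsilon(A\eta+g_uu')\bigr\|_\lambda=o(\varepsilon)
\]
by dominated convergence. As a function of $(\Theta,u)$, the cost is Lipschitz on
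bounded subsets of $\cH\times\mathcal U$. So, by dominated convergence again,
\[
J(u^\varepsilon)-J(\bar u)
=\varepsilon\bigl(\ip{l_\zeta}\eta_\lambda+\ip{l_u}{u'}_\lambda\bigr)
+o(\varepsilon),
\]
where $\ip\cdot\cdot_\lambda$ is the inner product of $L^{2,\lambda}$. By
\eqref{eq:adjop},
$\ip\Xi{A\eta+g_uu'}_\lambda=\ip{A^*\Xi+l_\zeta}\eta_\lambda$, that is,
$\ip{l_\zeta}\eta_\lambda=\ip\Xi{g_uu'}_\lambda$. Optimality therefore gives
$\ip{H_u}{u'}_\lambda\ge0$. To obtain \eqref{eq:smp}, change $\bar u$ to the value
$a$ at time $t$ on an arbitrary set in $\F_t$, and let $a$ run through a countable
dense subset of $U$.

\emph{Step 2: Sufficiency.}
Put $\Theta'=\Theta^u-\bar\Theta$ and $F'=F(\Theta^u,u)-F(\bar\Theta,\bar u)$, so
that $\Theta'=TF'$. Since $l=H-\ip\Xi g$, convexity gives
\[
J(u)-J(\bar u)\ge\ip{H_\zeta+K^*\Xi}{\Theta'}_\lambda-\ip\Xi{F'}_\lambda
+\ip{H_u}{u-\bar u}_\lambda.
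\]
The first two terms cancel by \eqref{eq:adjop}, and the last is nonnegative by
\eqref{eq:smp}.
\end{proof}

\section{A Financial Example: Admissible Discount Factors}\label{sec:example}

Consider the recursive portfolio model of \cite[Section~5]{CZ}, in which
$m=n=d=1$, $U=[\underline u,\overline u]$ and
\[
b=r_fx+\theta u-\alpha y,\qquad\sigma=\varsigma u+\rho z,\qquad
f=ax+\beta y+\gamma z+\chi u.
\]
The running cost is a convex quadratic function of the state plus $r_uu^2/2$, with
$r_u>0$. Assumption~\ref{ass:control} holds, and
\[
M_\tau=\begin{pmatrix}
1+|r_f|&\tau|\alpha|&0\\0&0&\tau|\rho|\\\tau^{-1}|a|&1+|\beta|&|\gamma|
\end{pmatrix}.
\]
For $\lambda>\lambda_*$, Theorem~\ref{thm:smp} shows that $\bar u$ is optimal if
and only if each $\bar u_t$ is the projection of
$(\theta p_t+\varsigma q_t-\chi k_t)/r_u$ onto $U$. If $a\alpha\gamma\rho\ne0$,
then $L$ is irreducible, and for i.i.d.\ noise the same holds for
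$\lambda>\lambda_*-c\delta$.

For a closed form, let $\gamma=0$, $|\beta|=|r_f|$ and $a\alpha\ne0$. Then
$M_\tau$ splits into the entry $\tau|\rho|$ and a $2\times2$ block. The block has
spectral radius $1+|r_f|+\sqrt{|a\alpha|}$ for every $\tau$, and it is symmetric
at $\tau=\sqrt{|a/\alpha|}$. Hence
\[
e^{\lambda_*}=\bigl(1+|r_f|+\sqrt{|a\alpha|}\bigr)^2
\qquad\text{if}\qquad|\rho|\sqrt{|a/\alpha|}\le1+|r_f|+\sqrt{|a\alpha|}.
\]
For instance, $r_f=\beta=0.02$, $a=1$, $\alpha=10^{-4}$ and $\rho=0.01$ give
$e^{\lambda_*}=1.03^2$. Every discount factor $e^{-\lambda}\le0.94$ is then
admissible. For the same data, Assumption~4.2 of \cite{CZ} requires
$e^\lambda>1.04^2+1.04$, and so $e^{-\lambda}<0.48$.

\end{document}
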